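\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ln}{\mathcal{L}_n}

\title{\textbf{A Short Proof of the Statistical and Computational Guarantees of BFGS for Generalized Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized linear model with link function $x\mapsto x^p$ and a low signal-to-noise ratio, the least-square loss is flat near the true parameter and gradient descent is slow. The main theorem of Jin, Ren, Ho and Mokhtari states that, given $n$ samples in dimension $d$, the BFGS method with unit steps comes within $\mathcal{O}((d/n)^{1/(2p+2)})$ of the true parameter in $\mathcal{O}(\log(n/d))$ iterations. We give a short, self-contained proof. Instead of comparing two runs of the algorithm, we show by one induction that the iterates stay in a narrow cone around the initial point, where they behave like the scalar secant method. The proof needs fewer samples and gives the smaller radius $\mathcal{O}((d/n)^{1/(2p)})$, whose exponent was conjectured by those authors.
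\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to estimate a parameter $\theta^*\in\R^d$ from independent samples $(X_1,Y_1),\dots,(X_n,Y_n)$ is to run an iterative method on an empirical loss. One then asks how close the iterates come to $\theta^*$, and after how many steps. We consider the generalized linear model (GLM) $Y_i=(X_i^\top\theta^*)^p+\zeta_i$, with an integer $p\ge2$, and the loss
\begin{equation}\label{eq:loss}
\Ln(\theta):=\frac1n\sum_{i=1}^n\bigl(Y_i-(X_i^\top\theta)^p\bigr)^2 .
\end{equation}
When the signal-to-noise ratio (SNR) is low, this loss resembles $\|\theta\|^{2p}$, whose Hessian vanishes at the minimizer.

In this regime gradient descent with a fixed step size needs polynomially many iterations in $n$. Newton's method needs only logarithmically many \citep{Ho}, but solves a linear system in each. The Polyak step size also gives a logarithmic count \citep{RenPolyak}, but requires the optimal value of the loss and is sensitive to conditioning.

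\citet{JRHM} proposed the BFGS method, whose updates cost $\mathcal{O}(d^2)$ operations. Their main result, Theorem~4 of that paper, gives the radius $(d/n)^{1/(2p+2)}$ after $\mathcal{O}(\log(n/d))$ iterations, and they conjecture that the right exponent is $1/(2p)$. Their argument, the only one we know of, first solves the dynamics of BFGS on the population loss. It then follows the empirical run alongside the population run, and uses eight lemmas to compare the ingredients of the two updates. This raises a question:

\begin{quote}
\textit{Can the run of BFGS on the empirical loss be analyzed directly, with no second trajectory to compare it to?}
\end{quote}

\textbf{Contributions.} We show that it can.
\begin{itemize}
\item \textbf{Perturbed population loss:} We prove a deterministic statement (Theorem~\ref{thm:stable}). If $f$ is a perturbation of $\|\theta\|^{2p}/(2p)$ of size $\epsilon\|\theta\|^p$, then BFGS converges linearly down to the scale $\epsilon^{1/p}$, at which the two terms are comparable. The proof is one induction of about a page.
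\item \textbf{Finite sample, low SNR:} A routine net argument shows that $\Ln$ is such a function, with $\epsilon$ of order $\sqrt{d/n}$. This gives the conjectured radius (Theorem~\ref{thm:main}), and hence the theorem of \citet{JRHM} (Corollary~\ref{cor:source}). Beyond textbook facts, the only result we import is a Bernstein-type inequality for scalar random variables.
\end{itemize}

\noindent\textbf{Outline.} Sections~\ref{sec:bfgs} and~\ref{sec:glm} describe the algorithm and the model. Section~\ref{sec:pop} treats the population loss and its perturbations, and Section~\ref{sec:finite} treats the empirical loss. All proofs are in Appendix~\ref{app}.

\section{BFGS algorithm}\label{sec:bfgs}

For a twice continuously differentiable $f:\R^d\to\R$ and iterates $\theta_k$, write
\[
g_k:=\nabla f(\theta_k),\qquad s_k:=\theta_{k+1}-\theta_k,\qquad u_k:=g_{k+1}-g_k .
\]
As in \citet{JRHM}, BFGS always starts from $B_0=\nabla^2f(\theta_0)$ and takes unit steps:
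\begin{equation}\label{eq:bfgs}
B_ks_k=-g_k,\qquad B_{k+1}=B_k+\frac{g_kg_k^\top}{s_k^\top g_k}+\frac{u_ku_k^\top}{s_k^\top u_k}.
\end{equation}
This is the usual update of the Hessian approximation, with $B_ks_k$ replaced by $-g_k$. It is equivalent to the update of $H_k=B_k^{-1}$ used by those authors, and $B_{k+1}\succ0$ whenever $B_k\succ0$ and $s_k^\top u_k>0$ \citep[Section~6.1]{NW}. We call $\theta_0,\dots,\theta_k$ \emph{well defined} if $B_0,\dots,B_{k-1}$ exist and are positive definite.

We need two consequences of \eqref{eq:bfgs}. First, the secant equation $B_ks_{k-1}=u_{k-1}$ holds, so evaluating $s_{k-1}^\top B_ks_k$ in two ways gives
\begin{equation}\label{eq:secant}
u_{k-1}^\top s_k=-s_{k-1}^\top g_k\qquad(k\ge1).
\end{equation}
Second, the method is invariant under linear changes of variables. If $c>0$ and $A$ is invertible, the run on $\theta\mapsto cf(A\theta)$ from $A^{-1}\theta_0$ has iterates $A^{-1}\theta_k$ and matrices $cA^\top B_kA$.

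The general theory of BFGS does not cover our problem. The superlinear rates of \citet{BDM}, \citet{RN} and \citet{JM} need a nonsingular Hessian at the solution. The bounds of \citet{Ding} dispense with strong convexity, but they assume convexity and a line search, and are sublinear without a Polyak--\L ojasiewicz inequality.

\section{Generalized linear model with polynomial link function}\label{sec:glm}

Fix an integer $p\ge2$. The samples are i.i.d.\ and satisfy
\begin{equation}\label{eq:model}
Y_i=(X_i^\top\theta^*)^p+\zeta_i,\qquad X_i\sim\mathcal N(0,\Sigma),\qquad \zeta_i\sim\mathcal N(0,\sigma^2),
\end{equation}
where $\Sigma\succ0$ and $\zeta_i$ is independent of $X_i$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

\textbf{Low SNR regime.} We assume throughout that, for some constant $C_1$,
\begin{equation}\label{eq:snr}
\|\theta^*\|\le C_1(d/n)^{1/(2p)} .
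\end{equation}
In the extreme case $\theta^*=0$, the population loss is $\E\Ln(\theta)=c_pF(\Sigma^{1/2}\theta)+\sigma^2$, where
\[
F(\theta):=\frac{\|\theta\|^{2p}}{2p},\qquad c_p:=2p\,(2p-1)!!\,.
\]

\section{Convergence analysis in the low SNR regime: Population loss}\label{sec:pop}

We first recall what happens without noise. The next statement combines Theorems~1 and~2 of \citet{JRHM}. It motivates our argument but is not used in it. A short proof is given in Appendix~\ref{app:pop}.

\begin{proposition}\label{prop:pop}
Let $f(\theta)=\|A(\theta-\hat\theta)\|^{m+1}$, where $A^\top A\succ0$ and $m\ge3$ is an integer, and let $\theta_0\ne\hat\theta$. The BFGS iterates satisfy $\theta_{k+1}-\hat\theta=r_k(\theta_k-\hat\theta)$, where
\[
r_0=1-\frac1m,\qquad r_k=\frac{1-r_{k-1}^{m-1}}{1-r_{k-1}^{m}}\in(0,1).
\]
Moreover $|r_k-r_*|\le2^{-k}|r_0-r_*|$, where $r_*\in(0,1)$ solves $r_*^m+r_*^{m-1}=1$.
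\end{proposition}

So the iterates stay on a ray, and on that ray they follow the secant method for the equation $a^m=0$. The linear convergence of the secant method at a multiple root is classical; see \citet{Diez}.

\subsection{Stability under perturbations}

Under a perturbation the ray widens to a cone, and linear convergence persists for as long as $F$ dominates the perturbation. The proof is in Appendix~\ref{app:stable}.

\begin{theorem}\label{thm:stable}
Let $m=2p-1$ and $\rho=1-2^{-m}$. There is a constant $K$, depending only on $p$, with the following property. Let $\theta_0\in\R^d$ and $\epsilon>0$, and let $f$ be twice continuously differentiable with $\nabla f(0)=0$ and
\begin{equation}\label{eq:hyp}
\|\nabla^2f(\theta)-\nabla^2F(\theta)\|\le\epsilon\|\theta\|^{p-2}\qquad\text{whenever }\|\theta\|\le2\|\theta_0\|.
\end{equation}
Then there is an index $\tau\ge0$ such that the BFGS iterates $\theta_0,\dots,\theta_\tau$ for $f$ are well defined,
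\[
\|\theta_k\|\le2\rho^k\|\theta_0\|\quad\text{for all }k\le\tau,\qquad\text{and}\qquad\|\theta_\tau\|\le K\epsilon^{1/p}.
\]
\end{theorem}

The proof rests on two observations. The update \eqref{eq:bfgs} is built from gradients, and these are almost parallel to $\theta_0$. Hence the rows of $B_k$ transverse to $\theta_0$ hardly change. They keep their initial size while the gradients decay, so the transverse steps are very small. Along $\theta_0$, the step is determined by \eqref{eq:secant}, which contains no matrix and is the scalar secant rule up to a small relative error.

Both devices have precedents. Cone-shaped regions are standard in the study of Newton's and Broyden's methods at singular roots \citep{Reddien,DK}. There the cone surrounds the null space of the Jacobian, whereas here the whole Hessian of $F$ vanishes and the axis is set by $\theta_0$. Summing the changes of $B_k$ along the run is in the spirit of the bounded deterioration argument of \citet{BDM}.

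\section{Convergence analysis in the low SNR regime: Finite sample setting}\label{sec:finite}

We now run BFGS on $\Ln$. After whitening the features and dividing by $c_p$, this loss satisfies \eqref{eq:hyp} with high probability. This leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:snr}. Let $R>0$, $\delta\in(0,1)$ and $D\ge d+\log(1/\delta)$, and suppose that the integers $n$ and $T$ satisfy
\[
n\ge D^{2p-1},\qquad T\ge\frac{4^{p-1}}{p}\log\frac nD .
\]
With probability at least $1-\delta$, the following holds for every $\theta_0$ with $\|\theta_0-\theta^*\|\le R$. There is an index $0\le t\le T$ such that the BFGS iterates $\theta_0,\dots,\theta_t$ for $\Ln$ are well defined and
\[
\|\theta_t-\theta^*\|\le C\Bigl(\frac Dn\Bigr)^{\frac1{2p}} .
\]
The constant $C$ depends only on $p$, $\sigma$, $C_1$, $R$ and the extreme eigenvalues of $\Sigma$.
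\end{theorem}

The choice $D=3d\log(1/\delta)$ recovers the original statement; see Appendix~\ref{app:cor}.

\begin{corollary}[Theorem~4 of \citealp{JRHM}]\label{cor:source}
Assume \eqref{eq:model} and \eqref{eq:snr}, and let $\|\theta_0-\theta^*\|\le R$ and $0<\delta\le1/2$. There are constants $C_2,C_3,C_4$, independent of $n$, $d$ and $\delta$, such that if $n\ge C_2(d\log(d/\delta))^{2p}$ and $T\ge C_3\log\frac{n}{d\log(1/\delta)}$, then with probability at least $1-\delta$ the BFGS iterates for $\Ln$ satisfy
\[
\min_{t\le T}\|\theta_t-\theta^*\|\le C_4\Bigl(\frac{d\log(1/\delta)}{n}\Bigr)^{\frac1{2p+2}} .
\]
\end{corollary}

\textbf{On the ranges of $\delta$ and $t$:} The original statement is written for $\delta\in(0,1)$, but it has to be read with $\delta$ bounded away from $1$. Indeed, its radius tends to $0$ as $\delta\to1$, while a run started at the stationary point $\theta_0=0\ne\theta^*$ never moves. Any constant below $1$ can replace $1/2$, and Theorem~\ref{thm:main} holds for all $\delta$.

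The minimum is over the well-defined iterates and includes $t=0$, which matters only if $\theta_0$ already has the required accuracy. The original proof also counts that case as a success. If $C_2$ may depend on $\|\theta_0\|$, the minimum can be restricted to $t\ge1$ (Appendix~\ref{app:cor}). Neither statement controls the iterates after the radius has been reached.

\textbf{Comparison to the original proof:} \citet{JRHM} bound the distance between the empirical and population runs by an expression containing a factor $C^t$, with an unspecified constant $C$. Over logarithmically many steps this factor is a power of $n$, so the exponent obtained by that route depends on $C$. They also use the bound $\|I-su^\top/(s^\top u)\|\le1$. For $d\ge2$ this norm equals $\|s\|\|u\|/|s^\top u|$, which exceeds $1$ unless $s$ and $u$ are parallel. Our proof needs neither step, and it needs no bound on $B_k^{-1}$ and no convergence of the ratios $r_k$. We only require each contraction ratio to lie in a fixed interval, so errors along the axis of the cone do not accumulate.

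For $d=1$ there is no transverse motion, and BFGS is the secant method. To our recollection, an early version of \citet{JRHM} obtained the radius $n^{-1/(2p)}$ in that case, and we claim no novelty for it.

\section{Conclusions}\label{sec:conclusions}

The finite sample guarantee for BFGS in the low SNR regime follows from an invariant cone and a standard concentration bound, and this route gives the radius $(d/n)^{1/(2p)}$. We did not optimize the dependence of the constants on $p$. The argument uses the initialization $B_0=\nabla^2\Ln(\theta_0)$ to align the first step with $\theta_0$. It does not address other initial matrices, limited-memory variants, or larger values of the SNR.

\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:pop}}\label{app:pop}

Translate so that $\hat\theta=0$. Then $\nabla f(a\theta)=a^m\nabla f(\theta)$ for $a>0$. Differentiating at $a=1$ gives $B_0\theta_0=mg_0$. Since $B_0\succ0$, it follows that $\theta_1=(1-1/m)\theta_0$.

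Suppose that $\theta_k=r\theta_{k-1}\ne0$ with $0<r<1$. Then $s_{k-1}=(1-r^{-1})\theta_k$ and $u_{k-1}=(1-r^{-m})g_k$. As $\theta_k^\top g_k>0$, we have $s_{k-1}^\top u_{k-1}>0$, and the secant equation gives
\[
\theta_{k+1}=\theta_k-\frac{1-r^{-1}}{1-r^{-m}}\,\theta_k=\varphi(r)\theta_k,\qquad
\varphi(r):=\frac{1-r^{m-1}}{1-r^m}=1-\frac{r^{m-1}}{S(r)},
\]
where $S(r)=\sum_{i=0}^{m-1}r^i$. The last expression maps $J=[1-1/m,1]$ into $[1-1/m,1)$. By the AM--GM inequality $S(r)^2\ge m^2r^{m-1}$, so on $J$
\[
|\varphi'(r)|=\frac{r^{m-2}\sum_{i=0}^{m-1}(m-1-i)r^i}{S(r)^2}\le\frac{m-1}{2mr}\le\frac12 .
\]
Thus $\varphi$ is a $\frac12$-contraction of $J$. Its fixed point is less than $1$, and for $r<1$ the equation $\varphi(r)=r$ rearranges to $r^m+r^{m-1}=1$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

If $\theta_0=0$, take $\tau=0$. Otherwise let $\lambda=\|\theta_0\|$. Replacing $f$, $\theta_0$, $\epsilon$ by $\lambda^{-2p}f(\lambda\,\cdot)$, $\theta_0/\lambda$, $\epsilon/\lambda^p$, we may assume that $e:=\theta_0$ is a unit vector. Put
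\[
\Pi:=I-ee^\top,\qquad a_j:=e^\top\theta_j,\qquad\text{so that}\quad\theta_j=a_je+\Pi\theta_j,\quad a_0=1,\quad\Pi\theta_0=0.
\]
Let $\eta\in(0,1)$ be sufficiently small in terms of $p$. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $p$, and in particular not on $\eta$ or on the iteration. For a vector, $O(\cdot)$ refers to its norm. Consider the statement
\begin{equation}\tag{$\mathrm I_k$}
\theta_0,\dots,\theta_k\text{ are well defined},\qquad
\frac12\le\frac{a_j}{a_{j-1}}\le\rho\quad\text{and}\quad\|\Pi\theta_j\|\le\eta a_j\quad(1\le j\le k).
\end{equation}
It implies $\|\theta_j\|\le2a_j\le2\rho^j$ for $j\le k$, and $(\mathrm I_0)$ is trivially true.

\medskip
\noindent\textbf{Claim.} \emph{If $(\mathrm I_k)$ holds and $\epsilon\le\eta^2a_k^p$, then $(\mathrm I_{k+1})$ holds.}
\medskip

Given the claim, the induction continues up to the first index $\tau$ with $\eta^2a_\tau^p<\epsilon$, which exists because $a_k\le\rho^k$ until then. The theorem follows with $K=2\eta^{-2/p}$. It remains to prove the claim.

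\medskip
\noindent\textbf{Step 1: Gradients and past steps are almost parallel to $e$.}
Integrating \eqref{eq:hyp} from the origin gives $\|\nabla f(\theta)-\nabla F(\theta)\|\le\epsilon\|\theta\|^{p-1}$ for $\|\theta\|\le2$. Also $\nabla F(a_je)=a_j^me$ and $\|\nabla^2F(\theta)\|=m\|\theta\|^{m-1}$. The mean value inequality between $a_je$ and $\theta_j$ therefore gives, for $j\le k$,
\begin{equation}\label{eq:grad}
\|g_j-a_j^me\|\lesssim a_j^{m-1}\|\Pi\theta_j\|+\epsilon a_j^{p-1}\lesssim\eta a_j^m .
\end{equation}
So $g_j=a_j^m(e+O(\eta))$. For $j<k$ we have $a_{j+1}\le\rho a_j$, and hence also
\begin{equation}\label{eq:parallel}
s_j=-(a_j-a_{j+1})\bigl(e+O(\eta)\bigr),\qquad u_j=-(a_j^m-a_{j+1}^m)\bigl(e+O(\eta)\bigr).
\end{equation}
For small $\eta$ it follows that
\begin{equation}\label{eq:angles}
-s_j^\top g_j\gtrsim a_j\|g_j\|>0,\qquad s_j^\top u_j\gtrsim a_j\|u_j\|>0\qquad(j<k).
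\end{equation}
By \eqref{eq:hyp}, the matrix $B_0$ is within $\epsilon\le\eta^2<1$ of $\nabla^2F(e)=\Pi+mee^\top$. Hence $B_0,\dots,B_k$ are positive definite, and $\theta_{k+1}$ is well defined.

\medskip
\noindent\textbf{Step 2: The transverse motion is small.}
Define the nondecreasing sequence
\[
\beta_j:=\epsilon+\sum_{i=0}^j\frac{\|\Pi g_i\|}{a_i}\qquad(0\le j\le k).
\]
We have $\|\Pi B_0-\Pi\|\le\epsilon$. By \eqref{eq:bfgs} and \eqref{eq:angles}, for $i<k$,
\[
\|\Pi(B_{i+1}-B_i)\|\lesssim\frac{\|\Pi g_i\|+\|\Pi u_i\|}{a_i}\lesssim\frac{\|\Pi g_i\|}{a_i}+\frac{\|\Pi g_{i+1}\|}{a_{i+1}} .
\]
Summing gives $\|\Pi B_j-\Pi\|\lesssim\beta_j$ for $j\le k$. Since $\Pi s_j=(\Pi-\Pi B_j)s_j-\Pi g_j$, we obtain
\begin{equation}\label{eq:trans}
\|\Pi s_j\|\lesssim\beta_j\bigl(\|s_j\|+a_j\bigr)\qquad(j\le k).
\end{equation}
For $i<k$ we know that $\|s_i\|\lesssim a_i\le\rho^i$. Thus $\|\Pi\theta_j\|\le\sum_{i<j}\|\Pi s_i\|\lesssim\beta_{j-1}$ for $1\le j\le k$. Insert this in the first inequality of \eqref{eq:grad}, whose left side is at least $\|\Pi g_j\|$, and divide by $a_j$. As $m\ge3$ and $p\ge2$, we get, for some $c=c(p)$,
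\[
\beta_0\le c\epsilon,\qquad\beta_j\le(1+c\rho^j)\beta_{j-1}+c\epsilon\qquad(1\le j\le k).
\]
The product $\prod_{j\ge1}(1+c\rho^j)$ converges, so $\beta_k\lesssim(k+1)\epsilon$. Finally, $\epsilon\le\eta^2a_k^2\le\eta^2\rho^ka_k$ and $(k+1)\rho^k\lesssim1$. Therefore
\begin{equation}\label{eq:beta}
\|\Pi\theta_k\|\lesssim\beta_k\lesssim\eta^2a_k .
\end{equation}

\medskip
\noindent\textbf{Step 3: The new step is almost a secant step.}
Define $h$ by $s_k=-ha_ke+\Pi s_k$, so that $a_{k+1}=(1-h)a_k$. By \eqref{eq:trans} and \eqref{eq:beta}, we have $\|\Pi s_k\|\lesssim\eta^2\bigl(\|\Pi s_k\|+(1+|h|)a_k\bigr)$. For small $\eta$ the first term on the right can be absorbed, which leaves
\begin{equation}\label{eq:new}
\|\Pi s_k\|\lesssim\eta^2(1+|h|)a_k .
\end{equation}
If $k\ge1$, substituting \eqref{eq:grad}, \eqref{eq:parallel} and \eqref{eq:new} into \eqref{eq:secant} gives
\[
(a_{k-1}^m-a_k^m)\,a_k\,\bigl[h+O\bigl(\eta(1+|h|)\bigr)\bigr]=(a_{k-1}-a_k)\,a_k^m\,\bigl[1+O(\eta)\bigr].
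\]
With $z:=a_{k-1}/a_k\in(1,2]$, this reads
\begin{equation}\label{eq:h}
h=\frac1{1+z+\dots+z^{m-1}}+O\bigl(\eta(1+|h|)\bigr).
\end{equation}
If $k=0$, use instead $(B_0e)^\top s_0=-e^\top g_0$ and $B_0e=m(e+O(\eta))$. This gives \eqref{eq:h} with $z=1$.

The fraction in \eqref{eq:h} lies in $[\frac1{2^m-1},\frac1m]$, which is contained in the open interval $(2^{-m},\frac12)$. For small $\eta$, \eqref{eq:h} thus gives first $|h|\le1$ and then $2^{-m}\le h\le\frac12$. This says that $\frac12\le a_{k+1}/a_k\le\rho$. By \eqref{eq:beta} and \eqref{eq:new},
\[
\|\Pi\theta_{k+1}\|\le\|\Pi\theta_k\|+\|\Pi s_k\|\lesssim\eta^2a_{k+1},
\]
so $\|\Pi\theta_{k+1}\|\le\eta a_{k+1}$ for small $\eta$. Hence $(\mathrm I_{k+1})$ holds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following scalar inequality. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ real random variables with $(\E|\xi_1|^q)^{1/q}\le Lq^p$ for all $q\ge1$. Then there is a constant $c(p)$ such that, for all $x>0$,
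\begin{equation}\label{eq:bernstein}
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Bigr|>c(p)L\Bigl(\sqrt{\frac xn}+\frac{x^p}n\Bigr)\Bigr)\le2\exp(-x).
\end{equation}
This is Theorem~3.1 of \citet{KC} for sub-Weibull variables of order $1/p$, and it derives from the moment bounds of \citet{Latala}. The next lemma is a variant of Lemma~6 of \citet{RenSecond}, which we prove by the usual net argument.

\begin{lemma}\label{lem:conc}
In the setting of Theorem~\ref{thm:main}, let $\Sigma=I$. There is a constant $C=C(p,\sigma,C_1)$ such that, with probability at least $1-\delta$,
\[
\|\nabla^2\Ln(\theta)-c_p\nabla^2F(\theta)\|\le C\sqrt{D/n}\,\bigl(\|\theta\|^{2p-2}+\|\theta\|^{p-2}\bigr)\qquad\text{for all }\theta\in\R^d .
\]
\end{lemma}

\begin{proof}
Consider the symmetric multilinear forms
\[
M(v_1,\dots,v_{2p}):=\frac1n\sum_{i=1}^n\prod_{l=1}^{2p}X_i^\top v_l,\qquad
N(v_1,\dots,v_p):=\frac1n\sum_{i=1}^nY_i\prod_{l=1}^{p}X_i^\top v_l .
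\]
Up to a term independent of $\theta$,
\[
\Ln(\theta)-c_pF(\theta)=(M-\E M)(\theta,\dots,\theta)-2N(\theta,\dots,\theta).
\]
For a symmetric $\ell$-linear form $W$, let $\|W\|$ be the maximum of $|W|$ over unit vectors. The Hessian of $W(\theta,\dots,\theta)$ has norm at most $\ell(\ell-1)\|W\|\|\theta\|^{\ell-2}$. It therefore suffices to bound $\|\E N\|$, $\|M-\E M\|$ and $\|N-\E N\|$ by $C\sqrt{D/n}$.

H\"older's inequality and \eqref{eq:snr} give $\|\E N\|\le(2p-1)!!\,\|\theta^*\|^p\le C\sqrt{d/n}$.

For the other two norms, take a $\frac1{4p}$-net of the unit sphere with at most $(1+8p)^d$ points. If $\ell\le2p$, moving the arguments of $W$ to the net one at a time changes its value by at most $\|W\|/2$. So $\|W\|$ is at most twice the maximum of $|W|$ over tuples from the net.

For fixed unit vectors, each summand $\xi$ of $M$ or $N$ satisfies $(\E|\xi|^q)^{1/q}\le Cq^p$. This follows from H\"older's inequality, the bound $(\E|Z|^q)^{1/q}\le\sqrt q$ for a standard Gaussian $Z$, and $\|\theta^*\|\le C_1$. Apply \eqref{eq:bernstein} with
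\[
x=2pd\log(1+8p)+\log(4/\delta)\le CD,
\]
and take a union bound over the at most $2(1+8p)^{2pd}$ tuples. With probability at least $1-\delta$, both norms are at most $C(\sqrt{D/n}+D^p/n)$. Finally, $D^p/n\le\sqrt{D/n}$ because $n\ge D^{2p-1}$.
\end{proof}

We now prove the theorem. By the invariance noted in Section~\ref{sec:bfgs}, we may replace $X_i$, $\theta^*$, $\theta_k$ by $\Sigma^{-1/2}X_i$, $\Sigma^{1/2}\theta^*$, $\Sigma^{1/2}\theta_k$ and assume that $\Sigma=I$. This multiplies $C_1$ and $R$ by $\lambda_{\max}(\Sigma)^{1/2}$, and the final bound by $\lambda_{\min}(\Sigma)^{-1/2}$.

Every admissible $\theta_0$ has norm at most $R':=R+C_1$, and $\nabla\Ln(0)=0$ because $p\ge2$. On the event of Lemma~\ref{lem:conc}, Theorem~\ref{thm:stable} therefore applies to $f=\Ln/c_p$ with
\[
\epsilon=C\bigl(1+(2R')^p\bigr)\sqrt{D/n}.
\]
For $t:=\min\{\tau,T\}$ it gives
\[
\|\theta_t-\theta^*\|\le\max\bigl\{K\epsilon^{1/p},\,2R'\rho^T\bigr\}+\|\theta^*\| .
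\]
The assumption on $T$ gives $\rho^T\le\exp(-2^{1-2p}T)\le(D/n)^{1/(2p)}$. Together with \eqref{eq:snr}, this bounds each term on the right by a constant times $(D/n)^{1/(2p)}$. \qed

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:cor}

Take $D=3d\log(1/\delta)$, $C_2\ge3^{2p}$ and $C_3=4^{p-1}/p$. Since $\log(1/\delta)>1/2$, we have $D\ge d+\log(1/\delta)\ge1$. The assumptions then give $n\ge D^{2p}\ge D^{2p-1}$ and $T\ge C_3\log(n/D)$. So Theorem~\ref{thm:main} applies, and $(D/n)^{1/(2p)}\le(D/n)^{1/(2p+2)}$ because $D\le n$. This proves the corollary.

It remains to justify the remark on the index $t$. Here $T\ge1$, so $t=\min\{\tau,T\}$ is zero only if $\tau=0$. In that case $\|\theta_0\|$ is at most a constant times $(D/n)^{1/(2p)}\le3C_2^{-1/(2p)}$. For $\theta_0\ne0$, this is impossible once $C_2$ is large in terms of $\|\theta_0\|$. For $\theta_0=0$, the original hypothesis $\nabla^2\Ln(\theta_0)\succ0$ gives $\theta_1=\theta_0$, so $t=1$ serves as well. \qed

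\end{document}
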